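# On the Round Complexity of Nonconvex Federated Learning under Bounded Gradient Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded gradient diversity guarantees that local descent methods converge on heterogeneous nonconvex problems, but the known guarantees use as many communication rounds as gradient descent. We determine how much communication local computation can save under this condition. If the local losses have Lipschitz third derivatives and gradient diversity at most $\lambda$, a deterministic method that only averages vectors finds an $\epsilon$-stationary point in $\tilde O(\sqrt\lambda\,\epsilon^{-4/3})$ rounds. Without local computation, or without a bound on the diversity, deterministic methods need $\Omega(\epsilon^{-5/3})$ rounds. For $\lambda$ above an absolute constant, we prove that the optimal deterministic complexity is
$$\tilde\Theta\big(\min\{\sqrt\lambda\,\epsilon^{-4/3},\ \epsilon^{-5/3}\}\big),$$
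and that Lipschitz derivatives of higher order do not change it. We give analogous results for Lipschitz Hessians and for Polyak–Łojasiewicz objectives, and we extend the upper bound to minibatches. No convexity or Hessian similarity is assumed, and the diversity may be measured after subtracting control variates that the algorithm does not know.

## 1 Introduction

In federated learning, $p$ devices with different data jointly solve
$$\min_{w\in\mathbb R^d} f(w)=\sum_{j=1}^p q_jf_j(w),\qquad q_j>0,\quad \sum_j q_j=1.$$
Communication is expensive, so devices take many local steps between averaging rounds [2]. Haddadpour and Mahdavi [1] studied this practice for nonconvex objectives. They measured heterogeneity by the *gradient diversity*, the ratio of $\sum_jq_j\|\nabla f_j\|^2$ to $\|\nabla f\|^2$, and obtained rates without residual error when this ratio is bounded.

In their bounds, and in later ones under similar conditions [4, 5, 6], the learning rate shrinks in proportion to the number of local steps. Reaching $\|\nabla f\|\le\epsilon$ therefore still takes order $\epsilon^{-2}$ rounds. The conclusion of [1] asks for a rigorous account of what local updates save in communication. It also asks about varying the synchronization period and about reducing the diversity.

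For smooth losses, a local method has to beat more than gradient descent. With Lipschitz third derivatives, a server that receives one gradient per round needs only $\tilde O(\epsilon^{-5/3})$ rounds [13], and this exponent is optimal [15]. We show that bounded gradient diversity lets local computation go below this limit, and we find how far.

| Setting | Lipschitz Hessian | Lipschitz derivatives up to any order $k\ge3$ |
|---|---|---|
| Local descent, fixed $\lambda$ [1, 4, 5] | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Hessian dissimilarity $\delta_H$ [8, 9] | $O(\delta_H\epsilon^{-2})$ | $O(\delta_H\epsilon^{-2})$ |
| One gradient per round [13, 15] | $\tilde\Theta(\epsilon^{-7/4})$ | $\tilde\Theta(\epsilon^{-5/3})$ |
| **Theorem 4.1** | $\tilde O(\sqrt\lambda\epsilon^{-3/2})$ | $\tilde O(\sqrt\lambda\epsilon^{-4/3})$ |
| **Theorem 4.4** | $\Omega(\min\{\sqrt\lambda\epsilon^{-3/2},\epsilon^{-7/4}\})$ | $\Omega(\min\{\sqrt\lambda\epsilon^{-4/3},\epsilon^{-5/3}\})$ |

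*Table 1. Communication rounds needed to reach $\|\nabla f\|\le\epsilon$ with exact local derivatives.*

### 1.1 Contributions

- We give a method that uses $\tilde O(\sqrt\lambda\,\Delta L_3^{1/3}\epsilon^{-4/3})$ rounds, where $\Delta$ is the initial gap and $L_3$ is the Lipschitz constant of the third derivatives. The gradient Lipschitz constant $L$ enters only through logarithms.
- We prove a matching lower bound for deterministic algorithms with any number of local steps and unrestricted messages. The exponent $4/3$ persists at every higher order of smoothness.
- Under the $\mu$-Polyak–Łojasiewicz (PL) condition, the method converges linearly. After an initial stage, whose length we show to be necessary, its rate depends on $L/\mu$ only through logarithms.
- For smooth sample losses and a large budget of $T$ evaluations per device, the accuracy $\|\nabla f\|^2\le1/\sqrt{pT}$ is reached in $\tilde O(\sqrt\lambda(pT)^{1/3})$ rounds. The corresponding count in [1] is $O(p^{3/2}T^{1/2})$.

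**Organization.** Section 2 reviews related work. Section 3 presents the model, the algorithm and informal results. Section 4 gives the precise statements, and Section 5 concludes. The proofs are in the appendix.

**Notation.** Norms are Euclidean or the induced operator norms. For a tuple $\mathbf v=(v_1,\dots,v_p)$, we write $\bar v=\sum_jq_jv_j$ and $\|\mathbf v\|_q^2=\sum_jq_j\|v_j\|^2$. A single vector is identified with the constant tuple. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

## 2 Additional Related Research

**Local methods.** Gradient diversity was introduced in [3] to study minibatch sizes. With only Lipschitz gradients, $\epsilon^{-2}$ rounds are necessary on general heterogeneous problems [7, 8]. The established savings for nonconvex problems assume similar local Hessians [8, 9]. They improve the coefficient of $\epsilon^{-2}$ and leave the exponent unchanged. Third-order smoothness is used in [10] to reduce the bias of local SGD. Recent convex results treat second-order heterogeneity [11] and interpolation [12].

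**Higher-order smoothness.** With Lipschitz $k$th derivatives, centralized methods that see those derivatives in full need $\Theta(\epsilon^{-1-1/k})$ evaluations [16, 17, 18]. For convex functions, Nesterov [19] obtained third-order rates from second-order information. Distributed Newton methods typically transmit Hessians [20] or use statistical similarity to speed up their linear solves [21]. We know of no earlier bound that improves on the first-order exponents under gradient diversity.

**Techniques from earlier work.** Turning the failure of a subroutine into a descent step is the "convex until proven guilty" principle of [13]. Our cubic test is a self-concordance inequality [22], and power-series steps appear in interior-point methods [23]. Regularized squares of local Hessians are used in DINGO [24]. Our inner recurrence is a classical semi-iterative method [25]. The lower bound uses the scalar potential of [14], the block-chain idea of Zhou [15], the odd–even splitting of [26], and the resisting oracle of [27]. We change the chain so that its gradient diversity is bounded everywhere.

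## 3 Local Federated Optimization

### 3.1 Distributed federated optimization

In one round, each device makes at most $E$ queries to its own function and then communicates. A query $(w,u,v)$ returns $f_j(w)$, $\nabla f_j(w)$, $\nabla^2f_j(w)u$ and, when it exists, the vector $\nabla^3f_j(w)[u,v]$. Automatic differentiation computes these at a constant multiple of the cost of a gradient [28].

We write $R$ for the number of rounds and $T$ for the number of queries per device. Neither $R$ nor $E$ may depend on $d$, except in Theorem 4.3. Our algorithm communicates only weighted averages of $O(1)$ vectors per round.

**Assumption 1 (Smoothness and lower boundedness).** For some $k\in\{2,3\}$, every $f_j$ has an $L$-Lipschitz gradient and an $L_k$-Lipschitz $k$th derivative. Moreover $f(w^{(0)})-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2 (Bounded gradient diversity).** There are $\lambda\ge1$ and vectors $c_1,\dots,c_p$, unknown to the algorithm, such that
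$$\sum_jq_j\|\nabla f_j(w)-c_j\|^2\le\lambda\|\nabla f(w)\|^2\qquad\text{for all }w.$$

The condition of [1] is the case $c_j=0$. It does not make the local Hessians similar. For example, two equally weighted devices whose losses depend on disjoint coordinates have $\lambda=2$, while their Hessians can differ by $L$.

**Assumption 3 (PL, used only where stated).** For all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)$. We write $\kappa=L/\mu\ge1$.

### 3.2 Local Federated Newton (LFN)

The method proceeds in *phases*. A phase at the point $x$ uses
$$g=\nabla f(x),\qquad H_j=\nabla^2f_j(x),\qquad \mathcal T_j=\nabla^3f_j(x),$$
with $\mathcal T_j=0$ if $k=2$. The weighted averages of $H_j$ and $\mathcal T_j$ are $H$ and $\mathcal T$. Fix $\delta=10^{-4}$.

> **Algorithm 1: LFN$(\epsilon,\mu)$.** Start at $x=w^{(0)}$ and repeat:
>
> 1. Compute $g$. If $\|g\|\le\epsilon/2$, output $x$.
> 2. Set $s_0=\max\{\mu,\ L_k^{1/k}(\|g\|/\delta)^{1-1/k}\}$ and
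> $$n=\lceil\log_2(1+L/s_0)\rceil,\quad \tau=2^{-n}/1000,\quad \Gamma=14n\sqrt\lambda,\quad m=\lceil100n\Gamma\rceil.$$
> 3. Call Curve$(s_0,-g)$. If it returns a curve $\gamma$, move to $x+\gamma(1)$. If a test fails at any depth of the recursion, abandon all pending calls and take the descent step of Lemma A.1.

Each subroutine has a *scale* $s\ge s_0$. Put $\rho_s=(s/L_k)^{1/(k-1)}$. We describe the subroutine in the *units of its scale*: lengths are measured in $\rho_s$ and function values in $s\rho_s^2$. Gradients are then measured in $s\rho_s$ and Hessians in $s$, and $L_k$ becomes $1$. In these units, define
$$N_j=H_j+I,\qquad N=H+I,\qquad \mathbf N\mathbf v=(N_jv_j)_j,\qquad \mathcal B\mathbf v=\sum_jq_jN_jv_j.$$

The server applies two tests.

- Test **(C)** on a subspace checks that $\langle v,Hv\rangle\ge-\|v\|^2/2$ on that subspace. If it passes, $\|v\|_N=\langle v,Nv\rangle^{1/2}$ is a norm there and $\|v\|\le\sqrt2\|v\|_N$.
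- Test **(S)** on a triple checks that $|\mathcal T[u_1,u_2,u_3]|\le125\|u_1\|_N\|u_2\|_N\|u_3\|_N$.

Every subroutine below returns $0$ when $b=0$.

**Local$(s,b)$** attempts to solve $Nv=b$. Set $\mathbf v^0=0$ and $b_0=b$. For $i=0,\dots,n-1$, run the following stage with $\omega_i=2^i\Gamma$. Define
$$G_j(\mathbf y)=D_j\big[\omega_i^2(y_j-\bar y)+N_j(\mathcal B\mathbf y-b_i)\big],$$
where $D_j$ is a polynomial in $M_j=\omega_i^2I+N_j^2$ satisfying
$$(1+1/n)^{-2}M_j^{-1}\preceq D_j\preceq M_j^{-1}.\tag{1}$$
Starting from $\mathbf y^0=\mathbf v^i$, compute
$$\mathbf y^1=\mathbf y^0-2G(\mathbf y^0),\qquad \mathbf y^{t+1}=2\mathbf y^t-\mathbf y^{t-1}-4G(\mathbf y^t),$$
$$\mathbf v^{i+1}=\frac{\mathbf y^0+2\sum_{t=1}^m\mathbf y^t}{2m+1},\qquad b_{i+1}=\mathcal B\mathbf v^{i+1}.$$
After the last stage, return $\bar v^n$.

Each evaluation of $G$ takes one round. The spectrum of $M_j$ lies in $[\omega_i^2,\omega_i^2+4^n]$, so Chebyshev iteration achieves (1) with $O((1+2^n/\omega_i)\log 2n)$ local queries. The synchronization period thus decreases geometrically from stage to stage.

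**Rough$(s,b)$** returns $b$ if $s\ge10L$. Otherwise it computes $u=$ Local$(s,b)$ and returns $u$ if $\|Nu-b\|\le\|b\|/10$. If this check fails, it starts an *audit*:

1. Set $z_0=$ Cert$(s,b)$.
2. For $i=0,\dots,n-2$, set $z_{i+1}=z_i+$ Cert$(s,b_{i+1}-Nz_i)$, and then call Cert$(s,\bar v^{i+1}-z_{i+1})$.

We will show that some test always fails before an audit finishes.

**Solve$(s,b)$** starts from $v=0$ and repeats the following $\lceil6\ln(1/\tau)\rceil$ times. Put $r=b-Nv$. Call Rough at scale $2s$ to obtain $u$ with $\|(H+2I)u-r\|\le\|r\|/10$. Apply (C) to the span of $u$, and add $u$ to $v$. At the end, return $v$.

**Curve$(s,b)$** computes
$$\gamma_1=\mathrm{Solve}(s,b),\qquad \gamma_i=\mathrm{Solve}\Big(s,-\tfrac12\sum_{h=1}^{i-1}\mathcal T[\gamma_h,\gamma_{i-h}]\Big)\quad(2\le i\le n).$$
It applies (C) to the span of the $\gamma_i$ and then (S) to all triples of them, with repetitions allowed. It returns $\gamma(t)=\sum_{i=1}^nt^i\gamma_i$.

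**Cert$(s,b)$** calls Curve$(s,\delta b/\|b\|)$ and returns $\|b\|\gamma_1/\delta$.

**Theorem 3.1 (Informal).** With Lipschitz third derivatives, LFN finds an $\epsilon$-stationary point in $\tilde O(\sqrt\lambda\,\epsilon^{-4/3})$ rounds. This is optimal among deterministic methods for $C\le\lambda\le\epsilon^{-2/3}$. For larger $\lambda$, local computation saves at most logarithmic factors.

**Theorem 3.2 (Informal).** If the PL condition also holds, then up to a power of $\log 2\kappa$, LFN reaches $f-f^*\le\epsilon$ in
$$O\Big(\sqrt\lambda\big[(L_3\Delta/\mu^2)^{1/3}+\log(\Delta/\epsilon)\big]\Big)\ \text{rounds}.$$

**Comparison to past work.** The bounds of [1] use at least order $L\Delta/\epsilon^2$ rounds in the nonconvex case and $\kappa\log(\Delta/\epsilon)$ rounds under PL. For fixed $\lambda$, LFN spends about that many local queries, while its rounds depend on $L$ only logarithmically. It needs more smoothness than [1], and all devices take part in every round.

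**Remark 1 (Networks).** On a connected network, weighted averages can be computed along a spanning tree. Our upper bounds then hold with the rounds multiplied by twice the diameter.

### 3.3 Reducing the gradient diversity

Control variates are proposed in [1] as a way to reduce diversity. Assumption 2 gives LFN the benefit of the best fixed control variates without computing them. In particular, the devices need not share a stationary point.

**Remark 2 (Additive heterogeneity).** Suppose a term $\zeta^2$ is added to the right side of Assumption 2, as in [4]. Then Theorems 4.1 and 4.3 hold with $\lambda+\zeta^2/\epsilon^2$ in place of $\lambda$. Indeed, the assumption is used only in Lemma A.4, together with the bound $\|\nabla f\|\le5.4\,\delta s\rho_s$, and $5.4\,\delta s\rho_s\ge\epsilon$.

## 4 Convergence Analysis

The upper bound rests on three ideas.

First, Local solves $Nv=b$ in $\tilde O(\Gamma)$ rounds whenever $N\succeq I/2$ and $\|\mathbf Nz\|_q\le\Gamma\|Nz\|$ for all $z$. The condition number enters only logarithmically, and the $N_j$ may be indefinite.

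Second, this inequality on Hessians must be derived from an assumption on gradients. Differentiating along a straight line loses too much, because the cubic term changes $\nabla f$. Curve builds a polynomial curve of logarithmic degree along which $\nabla f$ stays small. By bounded diversity, all the shifted local gradients stay small on it in mean square. Bernstein's inequality then bounds their derivatives.

Third, that curve may fail to exist, and Local may then fail too. The audit tries to construct exactly the vectors that a proof of the success of Local would need, using solves at twice the scale. This attempt cannot succeed, and the test that stops it yields a descent step.

Define
$$s_\epsilon=L_k^{1/k}\epsilon^{1-1/k},\qquad J=\frac{\Delta s_\epsilon}{\epsilon^2},\qquad \chi=\frac L{s_\epsilon},\qquad J_\mu=\Big(\frac{L_k^2\Delta^{k-1}}{\mu^{k+1}}\Big)^{1/(2k)}.$$

### 4.1 Convergence of LFN

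**Theorem 4.1.** Let Assumptions 1 and 2 hold, let $J\ge1$, and put $\ell=\log(2+L\Delta/\epsilon^2)$. Then LFN$(\epsilon,0)$ outputs $x$ with $\|\nabla f(x)\|\le\epsilon$, using
$$R=O\Big(\sqrt\lambda\,\frac{\Delta L_k^{1/k}}{\epsilon^{1+1/k}}\,\ell^8\Big),\qquad E=\tilde O\Big(1+\frac\chi{\sqrt\lambda}\Big),\qquad T=\tilde O\Big(\sqrt\lambda J+\frac{L\Delta}{\epsilon^2}\Big).$$

**Theorem 4.2.** Let Assumptions 1–3 hold and let $0<\epsilon\le\Delta/2$. Then LFN$(0,\mu)$ reaches $f-f^*\le\epsilon$ after
$$R=O\big(\sqrt\lambda\,[J_\mu+\log(\Delta/\epsilon)]\log^8(2\kappa)\big)$$
rounds, with $T=\tilde O(R+\kappa\log(\Delta/\epsilon))$.

### 4.2 Convergence with minibatches

**Theorem 4.3.** In the setting of Theorem 4.1, let $q_j=1/p$, $\chi\ge1$ and $f_j=\mathbb E_\xi f_j(\cdot;\xi)$. Suppose that every sample loss satisfies the Lipschitz conditions of Assumption 1, that samples can be queried repeatedly, and that sample gradients have variance at most $\sigma^2$.

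With probability at least $1-\pi$, LFN with minibatch derivatives outputs an $\epsilon$-stationary point in $\tilde O(\sqrt\lambda J)$ rounds. Each device makes
$$\tilde O\Big(J\Big[\frac{\sigma^2}{p\epsilon^2}+(\sqrt\lambda+\chi)\chi(\chi+d)\Big]\Big)$$
single-sample queries. Here $\tilde O$ also hides logarithms of $d$, $p$ and $1/\pi$.

**Remark 3.** Take $k=3$ and $\epsilon^2=1/\sqrt{pT}$, with the other parameters fixed. The query count is $\tilde O((pT)^{5/6}+d(pT)^{2/3})$, which is below $T$ for large $T$. The number of rounds is $\tilde O(\sqrt\lambda(pT)^{1/3})$.

### 4.3 Lower bounds

**Theorem 4.4.** The following worst-case bounds hold for every deterministic algorithm, with any $E$ and unrestricted messages. They hold already for two equally weighted devices and $c_1=c_2=0$.

**(a)** Under Assumptions 1 and 2 with $\lambda,\chi,J\ge C$, finding an $\epsilon$-stationary point requires
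$$R=\Omega\big(J\sqrt{\min\{\lambda,\chi\}}\big).$$

**(b)** Fix any $k\ge3$ and positive $\Delta,L,L_2,\dots,L_k$. Require in addition that $\nabla^lf_j$ be $L_l$-Lipschitz for all $2\le l\le k$. For $\lambda\ge C$ and small $\epsilon$, finding an $\epsilon$-stationary point still requires
$$R=\Omega\big(\min\{\sqrt\lambda\,\epsilon^{-4/3},\epsilon^{-5/3}\}\big),$$
with a constant that depends on the fixed parameters.

**(c)** Under Assumptions 1–3 with $\lambda,J_\mu,\kappa/J_\mu\ge C$, reaching $f-f^*\le\Delta/100$ requires
$$R=\Omega\Big(J_\mu\sqrt{\min\{\lambda,\kappa/J_\mu\}}\Big).$$

For two identical devices, each bound holds for the product $RE$, with $\lambda$ replaced by $\infty$.

The last statement shows that methods with $E=O(1)$ gain nothing from low diversity. For the regime $\lambda>\chi$, we use the result of [13]: under Assumption 1 with $J,\chi\ge C$, a deterministic method finds an $\epsilon$-stationary point with $\tilde O(J\sqrt\chi)$ evaluations of $f$ and $\nabla f$. Each evaluation costs one round.

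**Corollary 4.5.** Under Assumptions 1 and 2 with $\lambda,\chi,J\ge C$, the optimal deterministic round complexity is $\tilde\Theta(J\sqrt{\min\{\lambda,\chi\}})$. The bound in Theorem 4.4(b) is tight up to logarithms for every $k\ge3$.

## 5 Conclusion and Future Directions

Under bounded gradient diversity, local computation lowers the exponent of nonconvex federated optimization from $5/3$ to $4/3$, and heterogeneity costs a factor $\sqrt\lambda$. Neither quantity can be improved by a deterministic method.

LFN is designed to establish this complexity, and its constants and logarithmic factors are large. A practical variant remains to be found. Other open questions concern device sampling, lower bounds for randomized methods, the regime $\lambda\to1$, and whether the optimal number of rounds is compatible with $\tilde O(\epsilon^{-5/3})$ local queries.

# Appendix

To cover minibatches in the same proof, we let a phase use any vector $g$ and any symmetric $H_j,\mathcal T_j$ that satisfy, in the original units,
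$$\begin{gathered}e:=\|g-\nabla f(x)\|\le\|g\|/10,\qquad \|H_j\|\le L,\qquad \|H_j-\nabla^2f_j(x)\|\le\delta s_0,\\ \|\mathcal T_j\|\le2\sqrt{LL_3},\qquad \|\mathcal T_j-\nabla^3f_j(x)\|\le\delta s_0/\rho_{s_0}.\end{gathered}\tag{2}$$
For $k=2$, the second line is replaced by $\mathcal T_j=0$. Exact derivatives satisfy (2), because $t\|\nabla^3f_j\|\le2L+L_3t^2/2$ for all $t>0$.

The choice of $s_0$ gives $\|g\|\le\delta s_0\rho_{s_0}$, with equality if $s_0>\mu$. The quantities $s\rho_s$, $s\rho_s^2$ and $s/\rho_s$ are nondecreasing in $s$. Hence, in the units of any scale $s\ge s_0$,
$$\|g\|\le\delta,\qquad e\le\delta/10,\qquad \|N_j\|\le2^n,\qquad\|\mathcal T\|\le2^n.$$
For $\|v\|\le1$, Taylor's theorem and (2) give
$$\big\|\nabla f_j(x+v)-\nabla f_j(x)-H_jv-\tfrac12\mathcal T_j[v,v]\big\|\le\tfrac12\|v\|^2+2\delta\|v\|,\tag{3}$$
$$f(x+v)-f(x)\le\langle g,v\rangle+\tfrac12\langle v,Hv\rangle+\tfrac16\mathcal T[v,v,v]+\tfrac16\|v\|^3+\delta\|v\|^2+e\|v\|.\tag{4}$$
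By averaging, (3) also holds for $f$.

## A Proof of Theorem 4.1

The lemmas below are proved in Appendix E. The first five are stated in the units of the scale $s$.

**Lemma A.1.** If a test fails, the server can compute $v$ with $f(x+v)\le f(x)-1/20$.

**Lemma A.2.** If Solve$(s,b)$ returns $v$, then $\|Nv-b\|\le\tau\|b\|$ and $\|Nv-b\|\le\|v\|/500$.

**Lemma A.3.** Suppose $0<\|b\|\le\delta$ and Curve$(s,b)$ returns. Put $a=\|\gamma_1\|_N$. Then $a\le2\|b\|$ and $\|\gamma_i\|_N\le10^{1-i}a$. For $|t|\le1$,
$$\|\gamma(t)\|\le1.6a,\qquad \big\|N\gamma(t)+\tfrac12\mathcal T[\gamma(t),\gamma(t)]-tb\big\|\le a/50.$$

**Lemma A.4.** If Cert$(s,b)$ returns $z$, then
$$\|Nz-b\|\le\tau\|b\|,\qquad\|z\|\le3\|b\|,\qquad\|\mathbf Nz\|_q\le\Gamma\|b\|.$$

**Lemma A.5.** If all the calls in an audit return, then $\|N\bar v^n-b\|\le\|b\|/10$. Since an audit starts only when this inequality fails, no audit finishes.

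**Lemma A.6.** A phase uses $O(\sqrt\lambda n^7)$ rounds and $n^{O(1)}(\sqrt\lambda+L/s_0)$ queries per device. It ends at a point $x^+$ that satisfies, in the original units,
$$f(x^+)\le f(x)-\frac{s_0\rho_{s_0}^2}{20}\qquad\text{or}\qquad f(x^+)\le f(x)-\frac{\|\nabla f(x^+)\|^2}{25s_0}+\frac{3e^2}{s_0}.\tag{5}$$

We now prove the theorem. Call a phase *halving* if $\|\nabla f(x^+)\|\le\|\nabla f(x)\|/2$. Consider a non-halving phase with $s_0>\mu$. It has $\|\nabla f(x^+)\|\ge0.45\|g\|$ and $s_0\rho_{s_0}^2=\|g\|^2/(\delta^2s_0)$. Either case of (5) therefore gives
$$f(x)-f(x^+)+\frac{3e^2}{s_0}\ge\frac{\|g\|^2}{125s_0}\ge cL_k^{-1/k}\|g\|^{1+1/k}.\tag{6}$$

Let $P=\lceil C_1J\ell\rceil$ for a large absolute constant $C_1$. We allow gradient errors
$$e\le e_0:=\epsilon\min\big\{1/20,\sqrt{J/(3P)}\big\}.$$
Suppose that $P$ phases are completed. Each has $\|g\|>\epsilon/2$, so $s_0\ge s_\epsilon$. The terms $3e^2/s_0$ sum to at most $J\epsilon^2/s_\epsilon=\Delta$.

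By (5), all iterates then satisfy $f-f^*\le2\Delta$, and so $\|\nabla f\|\le2\sqrt{L\Delta}$. Each phase starts with $\|\nabla f\|\ge0.45\epsilon$. Hence at most $O(\ell)$ consecutive phases are halving.

The right side of (6) is $\Omega(\Delta/J)$, so only $O(J)$ phases are non-halving. Thus $P=O(J\ell)$ with a constant independent of $C_1$, which is a contradiction for large $C_1$.

The algorithm therefore stops within $P$ phases, at a point where $\|\nabla f\|\le\epsilon/2+e_0\le\epsilon$. Since $L/s_0\le\chi\le\chi J=L\Delta/\epsilon^2$, we have $n=O(\ell)$. Lemma A.6 gives the bounds on $R$ and $T$. The bound on $E$ is the cost of applying $D_j$ with $\omega_i\ge\Gamma$. ∎

## B Proof of Theorem 4.2

Here $e=0$, so $f$ never increases. Also $s_0\ge\mu$, so $n=O(\log2\kappa)$. Consider the phases that start with gap in $(h/2,h]$, and put $J(h)=(L_k^2h^{k-1}/\mu^{k+1})^{1/(2k)}$. These phases have $\mu h\le\|g\|^2\le2Lh$.

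If $s_0=\mu$, the gap is at most $\|g\|^2/(2\mu)\le\delta^2\mu\rho_\mu^2/2$. This rules out the first case of (5). By PL, the second case multiplies the gap by at most $25/27$. So there are $O(1)$ such phases.

By (6), there are $O(1+J(h))$ non-halving phases with $s_0>\mu$. The range of $\|g\|$ limits each run of halving phases to length $O(\log2\kappa)$. In total, $O((1+J(h))\log2\kappa)$ phases start in this range of gaps.

Each of them has $s_0\ge\mu\max\{1,J(h)\}$, so their terms $L/s_0$ sum to $O(\kappa\log2\kappa)$. Now sum over $h=\Delta,\Delta/2,\dots$ down to $\epsilon$. The values $J(h)$ form a geometric series with sum $O(J_\mu)$, and Lemma A.6 gives both bounds. ∎

## C Proof of Theorem 4.3

By Appendix A, it suffices to ensure (2) and $e\le e_0=\Theta(\epsilon/\sqrt\ell)$ in each of at most $P$ passes, with conditional failure probability $\pi/P$. We draw fresh samples in every pass.

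**Gradient.** Average $O(1+\sigma^2/(pe_0^2))$ sample gradients from each device. By Chebyshev's inequality, the result is within $e_0/3$ of $\nabla f(x)$ with probability at least $3/4$. Form $O(\log(2P/\pi))$ independent estimates of this kind. With probability at least $1-\pi/(3P)$, more than half are that accurate.

Choose as $g$ an estimate that lies within $2e_0/3$ of more than half of the estimates. On this event such an estimate exists, and any such estimate is within $e_0$ of $\nabla f(x)$.

**Higher derivatives.** Each device defines $H_j$ and $\mathcal T_j$ from one batch of size $B$, kept fixed during the phase. The norm bounds in (2) hold for each sample, and hence for the average.

The matrix Hoeffding inequality [29] bounds the probability that $\|H_j-\nabla^2f_j(x)\|>t$ by $2d\exp(-cBt^2/L^2)$. For $k=3$, apply the scalar Hoeffding inequality on a $1/6$-net of the unit sphere in each argument. This bounds the probability that $\|\mathcal T_j-\nabla^3f_j(x)\|>t$ by $2\cdot13^{3d}\exp(-cBt^2/(LL_3))$.

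The required tolerances are at least $\delta s_\epsilon$ and $\delta\sqrt{L_3s_\epsilon}$, respectively. So $B=\tilde O(\chi^2+d\chi)$ suffices for all devices. Each query counted in Lemma A.6 now costs $B$ single-sample queries, which gives the stated total. ∎

## D Proof of Theorem 4.4

**The instance.** Fix an odd integer $\nu\ge1$, an integer $K\ge1$ and a real $r\ge1$. The variable consists of blocks $y_1,\dots,y_K\in\mathbb R^{3\nu}$. Let $a$ and $a'$ be the indicators of the first and last thirds of a block, normalized to unit length. Put
$$\alpha_i=\langle a,y_i\rangle,\qquad\beta_i=\langle a',y_i\rangle,\qquad\beta_0=1.$$

Let $D:\mathbb R^{3\nu}\to\mathbb R^{3\nu-1}$ be the difference operator $(Dy)_l=y_l-y_{l+1}$. Then $a-a'=D^\top h$, where $h$ is the vector of partial sums of $a-a'$. Its entries lie in $[0,\sqrt\nu]$ and equal $\sqrt\nu$ for $\nu\le l\le2\nu$. Hence $W:=\|h\|^2\in[\nu^2,3\nu^2]$.

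Define
$$U(t)=\int_1^t\frac{u^2(u-1)}{1+u^2/r^2}\,du,\qquad \psi(\beta,\alpha)=\frac{\beta^2(\beta-\alpha)^2}{1+(\alpha^2+\beta^2)/r^2},$$
$$\Psi=\sum_{i=1}^K\big[U(\alpha_i)+U(\beta_i)+\theta\psi(\beta_{i-1},\alpha_i)\big],$$
where $\theta\in(0,1/2]$ is a small absolute constant. The two devices hold
$$f_1=\Psi+W\sum_i\sum_{l\text{ odd}}(Dy_i)_l^2,\qquad f_2=\Psi+W\sum_i\sum_{l\text{ even}}(Dy_i)_l^2.$$

**Lemma D.1.** The following hold with constants independent of $\nu$, $K$ and $r$.

1. Each $\nabla f_j$ is $C(\nu^2+r^2)$-Lipschitz. For $l\ge2$, $\nabla^lf_j$ is $C_lr^{3-l}$-Lipschitz.
2. Everywhere, $\|\nabla f_j\|\le C\nu\|\nabla f\|$.
3. We have $\min f=0$ and $f(0)\le K$. Everywhere, $f\le CK\|\nabla f\|^2$.
4. If $\beta_i=0$ for at least $K/2$ indices, then $\|\nabla f\|\ge c$ and $f\ge K/48$.

**Progress per round.** For $1\le i\le K$ and $\nu\le l\le2\nu$, consider the span of all blocks before $i$ and the first $l$ coordinates of block $i$. List these subspaces in increasing order as $V_1\subset V_2\subset\cdots$. Since $\nu$ is odd, the position $t$ in this list has the same parity as $l$.

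On $V_t$, the value $\beta_i$ and all later $\alpha$'s and $\beta$'s vanish. Since $U'(0)=0$ and $\nabla\psi(0,0)=0$, the gradient of $\Psi$ lies in $V_t$. Only the term $(Dy_i)_l^2$ can lead outside $V_t$, and it belongs to one device.

So both gradients map $V_t$ into $V_{t+1}$. Moreover $\nabla f_1$ preserves $V_t$ for even $t$, and $\nabla f_2$ preserves it for odd $t$. Differentiating along $V_t$ shows the same for all vector replies to queries with $w,u,v\in V_t$.

Give the algorithm the functions $f_j(Q^\top w)$ and the starting point $0$, where $Q$ has orthonormal columns. This preserves Lemma D.1. We choose the columns during the run, each orthogonal to all vectors queried before it is chosen.

At the start of round $t$, the columns for $V_t$ are fixed. First simulate the device that preserves $V_t$. Its replies depend only on the fixed columns. Then fix the columns for $V_{t+1}$ and simulate the other device, which preserves $V_{t+1}$. At the end, choose the remaining columns orthogonal to the output as well. Dimension $3\nu K+6RE+1$ suffices.

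The output $w$ then satisfies $Q^\top w\in V_{R+1}$. If $R\le\nu K/2$, it has $\beta_i=0$ for all $i\ge\lceil K/2\rceil$, so part 4 applies.

If both devices hold $f$, we instead fix the columns of one further subspace after each query. Then $Q^\top w\in V_{2RE+1}$, and part 4 applies when $RE\le\nu K/4$.

**Scaling.** Replace $f_j$ by $s\rho^2f_j(\cdot/\rho)$ and take $K=\lfloor\Delta/(s\rho^2)\rfloor$. With the constants of Lemma D.1, the scaled instance has:

- initial gap at most $\Delta$, and diversity at most $C^2\nu^2$;
- gradient Lipschitz constant $Cs(\nu^2+r^2)$;
- $l$th derivative Lipschitz constant $C_ls\rho^{1-l}r^{3-l}$ for $l\ge2$;
- PL constant $s/(2CK)$.

Let $\nu$ be the largest odd integer with $C^2\nu^2\le\lambda$ and $2Cs\nu^2\le L$. For identical devices, drop the first condition. In each case below, the hypotheses of the theorem ensure $\nu,K\ge1$.

For (a), take $r=1$, $s=L_k\rho^{k-1}/C_k$ and $cs\rho=2\epsilon$. Then $s=\Theta(s_\epsilon)$ and $K=\Theta(J)$. After at most $\nu K/2$ rounds, the gradient at the output has norm at least $2\epsilon$.

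For (b), put $c'=\min\{L/(2C),L_2/C_2,\dots,L_k/C_k\}$. Take $s=c'\rho^2$, $cs\rho=2\epsilon$ and $r=1/\rho$, which is at least $1$ for small $\epsilon$. All the Lipschitz conditions hold. We get $K=\Theta(\epsilon^{-4/3})$ and $\nu=\Theta(\min\{\sqrt\lambda,\epsilon^{-1/3}\})$.

For (c), take $r=1$, $s=L_k\rho^{k-1}/C_k$ and $s^2\rho^2=2C\mu\Delta$. Then $K=\lfloor s/(2C\mu)\rfloor$, so Assumption 3 holds. Also $s=\Theta(\mu J_\mu)$ and $K=\Theta(J_\mu)$. After at most $\nu K/2$ rounds, the gap is at least $s\rho^2K/48\ge\Delta/96$. ∎

## E Proof of Omitted Lemmas

### E.1 Proof of Lemma A.1

If (C) fails, take a unit vector $v$ with $\langle v,Hv\rangle<-1/2$. Choose its sign so that $\langle g,v\rangle+\mathcal T[v,v,v]/6\le0$. By (4), $f$ changes by at most $-1/4+1/6+2\delta<-1/20$.

If (S) fails, then (C) has passed on a subspace containing the triple. Normalize the triple so that $\|u_i\|_N=1$. The polarization identity is
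$$24\,\mathcal T[u_1,u_2,u_3]=\sum_{\eta,\eta'=\pm1}\eta\eta'\,\mathcal T\big[(u_1+\eta u_2+\eta'u_3)^{\otimes3}\big].$$
Hence some $v=(\pm u_1\pm u_2\pm u_3)/5$ has $\mathcal T[v,v,v]<-6$. This vector satisfies $\langle v,Hv\rangle\le\|v\|_N^2\le9/25$ and $\|v\|\le1$. By (4), $f$ changes by at most $9/50-1+1/6+3\delta<-1/20$. ∎

### E.2 Proof of Lemma A.2

Whenever Rough returns, its relative residual is at most $1/10$. At scales of at least $10L$ this follows from $\|H\|\le L$, and at smaller scales it is checked.

In one iteration of Solve, test (C) gives
$$\tfrac32\|u\|\le\|(H+2I)u\|\le\tfrac{11}{10}\|r\|.$$
The new residual is $r-(H+2I)u+u$, whose norm is at most $(\frac1{10}+\frac{11}{15})\|r\|=\frac56\|r\|$. This proves the first claim. The second follows from $(1-\tau)\|b\|\le\|Nv\|\le2^n\|v\|$. ∎

### E.3 Proof of Lemma A.3

Let $\xi_i$ be $N\gamma_i$ minus the right side of its equation. By Lemma A.2, $\|\xi_i\|\le\|\gamma_i\|/500$. Also
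$$a^2=\langle\gamma_1,N\gamma_1\rangle\le\sqrt2(1+\tau)a\|b\|,$$
so $a\le2\|b\|$.

For $i\ge2$, pair the equation for $\gamma_i$ with $\gamma_i$ and use (S):
$$\|\gamma_i\|_N^2\le\frac{125}2\|\gamma_i\|_N\sum_{h=1}^{i-1}\|\gamma_h\|_N\|\gamma_{i-h}\|_N+\frac{\|\gamma_i\|_N^2}{250}.$$
Thus $\|\gamma_i\|_N\le125\sum_h\|\gamma_h\|_N\|\gamma_{i-h}\|_N$. Compare this with the Catalan recurrence, whose $i$th term is at most $4^{i-1}$. We obtain
$$\|\gamma_i\|_N\le(500a)^{i-1}a\le10^{1-i}a.$$
In particular, $\sum_i\|\gamma_i\|\le\frac{10}9\sqrt2\,a\le1.6a$.

The residual in the lemma equals
$$\sum_{i\le n}t^i\xi_i+\frac12\sum_{\substack{h,i\le n\\h+i>n}}t^{h+i}\mathcal T[\gamma_h,\gamma_i].$$
Its norm is at most $1.6a/500+n^22^n10^{1-n}a^2$. Since $n^22^n10^{1-n}\le2$ and $a\le2\delta$, this is at most $a/50$. ∎

### E.4 Proof of Lemma A.4

By homogeneity, assume $\|b\|=\delta$, so that $z=\gamma_1$. The first two claims follow from Lemmas A.2 and A.3.

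Let $|t|\le1$. Then $\|\gamma(t)\|\le3.2\delta$, so the right side of (3) at $v=\gamma(t)$ is at most $0.002\delta$. Using $H=N-I$ and Lemma A.3,
$$\|\nabla f(x+\gamma(t))\|\le1.1\delta+1.04\delta+3.2\delta+0.002\delta\le5.4\delta.$$

Consider the tuple of polynomials
$$P_j(t)=\nabla f_j(x)-c_j+H_j\gamma(t)+\tfrac12\mathcal T_j[\gamma(t),\gamma(t)],$$
which has degree at most $2n$. Assumption 2 and (3) give $\|\mathbf P(t)\|_q\le5.5\sqrt\lambda\,\delta$ on $[-1,1]$.

Bernstein's inequality states that a real polynomial $Q$ satisfies $|Q'(0)|\le\deg(Q)\max_{[-1,1]}|Q|$. Apply it to the inner product of $\mathbf P$ with each unit tuple. This gives
$$\|(H_j\gamma_1)_j\|_q=\|\mathbf P'(0)\|_q\le11n\sqrt\lambda\,\delta.$$
Adding $\|\gamma_1\|\le3\delta$ proves $\|\mathbf N\gamma_1\|_q\le\Gamma\delta$. ∎

### E.5 Proof of Lemma A.5

By homogeneity, assume $\|b\|=1$. Define
$$\|\mathbf v\|_{(i)}^2=\omega_i^2\|\mathbf v\|_q^2+\|\mathbf N\mathbf v\|_q^2,\qquad X_i=(1+1/n)\|\mathbf v^i-z_i\|_{(i)}+2m\|Nz_i-b_i\|.$$

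**Step 1: One stage.** We claim that
$$\|\mathbf v^{i+1}-z_i\|_{(i)}\le X_i,\qquad \omega_i\|\mathbf v^{i+1}-\bar v^{i+1}\|_q\le\frac{X_i}{2m},\qquad\|b_{i+1}-b_i\|\le\frac{X_i}{2m}.\tag{7}$$

Equip tuples with the norm $\|\mathbf v\|_D^2=\sum_jq_j\langle v_j,D_j^{-1}v_j\rangle$. By (1),
$$\|\mathbf v\|_{(i)}\le\|\mathbf v\|_D\le(1+1/n)\|\mathbf v\|_{(i)}.$$
Let $A\mathbf v=(\omega_i(\mathbf v-\bar v),\mathcal B\mathbf v)$, where the two components carry the $q$-norm and the Euclidean norm. Then $\|A\|\le1$ and $G(\mathbf y)=A^*(A\mathbf y-(0,b_i))$.

The recurrence for $\mathbf y^t$ is the Chebyshev recurrence in $I-2A^*A$. Consequently
$$\mathbf v^{i+1}=\mathbf v^i-S(A^*A)G(\mathbf v^i),$$
where the polynomial $Z(u)=1-uS(u)$ satisfies
$$Z(\sin^2\vartheta)=\frac{1+2\sum_{t=1}^m\cos2t\vartheta}{2m+1}=\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}.$$
On $[0,1]$ we therefore have
$$|Z(u)|\le1,\qquad\sqrt u\,|Z(u)|\le\frac1{2m+1},\qquad\sqrt u\,|S(u)|\le2m.$$
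The last bound uses $1-\cos2t\vartheta\le2|\sin t\vartheta|\le2t|\sin\vartheta|$.

Put $\xi=Az_i-(0,b_i)=(0,Nz_i-b_i)$. Then
$$\mathbf v^{i+1}-z_i=Z(A^*A)(\mathbf v^i-z_i)-S(A^*A)A^*\xi,$$
$$A\mathbf v^{i+1}-(0,b_i)=AZ(A^*A)(\mathbf v^i-z_i)+Z(AA^*)\xi.$$
The three scalar bounds now give (7).

**Step 2: Passing to the next stage.** Let $i\le n-2$. By (7) and the definition of $X_i$, we have $\|b_{i+1}-Nz_i\|\le X_i/m$. Lemma A.4 and (7) then give
$$\|Nz_{i+1}-b_{i+1}\|\le\frac{\tau X_i}m,\qquad \|\mathbf N(\mathbf v^{i+1}-z_{i+1})\|_q\le\Big(1+\frac\Gamma m\Big)X_i.\tag{8}$$

Put $u=\bar v^{i+1}-z_{i+1}$, and let $y=$ Cert$(s,u)$ be the result of the other call in the audit. We have
$$Nu=-\sum_jq_jN_j(v_j^{i+1}-\bar v^{i+1})+(b_{i+1}-Nz_{i+1}).$$
By the symmetry of the $N_j$, Lemma A.4, (7) and (8),
$$(1-\tau)\|u\|^2\le\langle Ny,u\rangle=\langle y,Nu\rangle\le\|u\|\frac{X_i}m\Big(\frac\Gamma{2\omega_i}+3\tau\Big).$$
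Since $\tau\le\Gamma/(1000\omega_i)$, we get $\omega_i\|u\|\le0.51\,\Gamma X_i/m$. Together with (7) and $\Gamma\ge14$, this yields
$$\omega_{i+1}\|\mathbf v^{i+1}-z_{i+1}\|_q\le2\Gamma X_i/m.$$
Combining this with (8), and using $\Gamma/m\le1/(100n)$ and $\tau\le1/(2000n)$,
$$X_{i+1}\le\Big[\Big(1+\frac1n\Big)\Big(1+\frac{3\Gamma}m\Big)+2\tau\Big]X_i\le\Big(1+\frac1n\Big)\Big(1+\frac{0.04}n\Big)X_i.$$

**Step 3: Summing over stages.** Lemma A.4 gives $X_0\le(1+1/n)4\Gamma+2m\tau$. Hence, for $i\le n-1$,
$$X_i\le\exp(1.04)(4\Gamma+2m\tau),\qquad\text{so}\qquad\frac{X_i}{2m}\le\frac{0.07}n.$$
By (7), $\|b_n-b\|\le0.07$. Also
$$\|N\bar v^n-b_n\|\le2^n\|\mathbf v^n-\bar v^n\|_q\le\frac{2^n\cdot0.07}{2^{n-1}\Gamma}\le0.01.$$
Thus $\|N\bar v^n-b\|\le0.08$. ∎

### E.6 Proof of Lemma A.6

**Cost.** The initial call to Curve makes $O(n^2)$ calls to Rough at scale $2s_0$. An audit at scale $s$ makes $O(n^3)$ calls to Rough at scale $2s$. By Lemma A.5, an audit never returns control to its caller. So each scale is audited at most once.

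Audits occur only at scales below $10L$, and there are $O(n)$ such scales. The phase therefore ends after $O(n^4)$ calls to Rough.

Each run of Local takes $O(nm)=O(\sqrt\lambda n^3)$ rounds. Its number of queries per device is
$$O\Big(m\log(2n)\sum_{i<n}\big(1+2^n/\omega_i\big)\Big)\le n^{O(1)}(\sqrt\lambda+L/s_0).$$
Each call to Curve needs $O(n^2)$ further rounds to compute residuals and the vectors $H\gamma_i$ and $\mathcal T[\gamma_h,\gamma_i]$, from which the server runs the tests. This proves the cost bounds.

**Progress.** If a test fails at a scale $s\ge s_0$, Lemma A.1 gives a decrease of at least $s\rho_s^2/20\ge s_0\rho_{s_0}^2/20$.

Otherwise, work in the units of $s_0$, and put $v=\gamma(1)$ and $\xi=g+Nv+\frac12\mathcal T[v,v]$. Lemma A.3 gives
$$\tfrac89a\le\|v\|_N\le\sum_i\|\gamma_i\|_N\le\tfrac{10}9a\le\tfrac{20}9\delta,\qquad\|\xi\|\le\|v\|_N/40.$$
By (S),
$$|\mathcal T[v,v,v]|\le125(5/4)^3\|v\|_N^3\le0.06\|v\|_N^2.$$

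Inequality (3) gives
$$\|\nabla f(x+v)\|\le e+\|\xi\|+(1+4\delta)\|v\|\le e+1.5\|v\|_N.$$
Substituting $g=\xi-Nv-\frac12\mathcal T[v,v]$ into (4) gives
$$\begin{aligned}f(x+v)-f(x)&\le\langle\xi,v\rangle-\tfrac12\|v\|_N^2-\tfrac13\mathcal T[v,v,v]+\tfrac16\|v\|^3+\delta\|v\|^2+e\|v\|\\&\le-0.4\|v\|_N^2+\sqrt2\,e\|v\|_N\\&\le-0.2\|v\|_N^2+2.5e^2.\end{aligned}$$
Since $\|\nabla f(x+v)\|^2\le4.5\|v\|_N^2+2e^2$, the last line is at most $-\|\nabla f(x+v)\|^2/25+3e^2$. Restoring the original units gives (5). ∎

### E.7 Proof of Lemma D.1

**Step 1: Smoothness.** We have $U'(t)=r^3u_3(t/r)-r^2u_2(t/r)$, where $u_l(t)=t^l/(1+t^2)$. Both $u_2$ and $u_3$ have bounded derivatives of every positive order. Likewise $\psi=r^4\psi_1(\cdot/r)$, where $\psi_1$ is $\psi$ at $r=1$ and has bounded derivatives of every order at least two.

The $U$ terms act on distinct variables, and the $\psi$ terms act on disjoint pairs. The map $y\mapsto(\alpha,\beta)$ has orthonormal rows. Finally, the quadratic part of $f_j$ has Hessian norm at most $4W\le12\nu^2$. This proves part 1.

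**Step 2: A reduced chain.** Regard
$$F(\alpha,\beta)=\Psi+\tfrac12\sum_{i=1}^K(\alpha_i-\beta_i)^2$$
as a function of $2K$ scalars. Put $\phi=|U'|$ and
$$\Sigma=\sum_{i=1}^K\big[\phi(\alpha_i)^2+\phi(\beta_i)^2+(\alpha_i-\beta_i)^2\big].$$
Call a number *high* if it exceeds $1/2$, and *low* otherwise. A *drop* is a high entry followed by a low entry in the sequence $\beta_0,\alpha_1,\beta_1,\dots,\alpha_K,\beta_K$. Let $\mathcal D$ be the number of drops. We prove
$$\Sigma+\mathcal D\le C\|\nabla F\|^2.\tag{9}$$
Until $\theta$ is fixed at the end of this step, no constant depends on it.

Let $F_0$ be $F$ without the $\psi$ terms. Direct differentiation gives $U''\ge-1/2$. So $U'(\alpha_i)-U'(\beta_i)=u(\alpha_i-\beta_i)$ for some $u\ge-1/2$, and
$$(\partial_{\alpha_i}-\partial_{\beta_i})F_0=(2+u)(\alpha_i-\beta_i),\qquad(\partial_{\alpha_i}+\partial_{\beta_i})F_0=U'(\alpha_i)+U'(\beta_i).$$
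Since $2+u\ge\max\{1,|u|\}$, it follows that $\Sigma\le6\|\nabla F_0\|^2$.

Next we show that
$$\|\nabla\psi(\beta,\alpha)\|\le C\big(\phi(\alpha)+\phi(\beta)+\mathbf 1[\text{exactly one of }\alpha,\beta\text{ is high}]\big).\tag{10}$$
With $M=\max\{|\alpha|,|\beta|\}$, we have $\|\nabla\psi\|\le CM^3/(1+M^2/r^2)$. There are three cases.

- If $M\ge2$ or both arguments are low, the argument $t$ with $|t|=M$ has $|t-1|\ge M/2$. This gives (10).
- If both arguments lie in $(1/2,2)$, use $\|\nabla\psi\|\le C|\alpha-\beta|$ and $\phi(t)\ge|t-1|/5$.
- Otherwise $M<2$ and the indicator equals one.

The sequence starts high, so it changes between high and low at most $2\mathcal D$ times. Summing the squares of (10) therefore gives
$$\Sigma\le12\|\nabla F\|^2+C\theta^2(\Sigma+\mathcal D).\tag{11}$$

To count the drops, note that $\partial_2\psi(1,0)\le-1$ and $\partial_1\psi(0,\alpha)=0$. The second derivatives of $\psi$ on $[-2,2]^2$ are bounded uniformly in $r$. Hence there is an absolute $\eta\in(0,1/4)$ such that
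$$\partial_2\psi(\beta,\alpha)\le-\tfrac34\quad\text{if }|\beta-1|,|\alpha|\le\eta,\qquad\quad|\partial_1\psi(\beta,\alpha)|\le\tfrac14\quad\text{if }|\beta|\le\eta,\ |\alpha|\le2.$$

Call block $i$ *regular* if $\alpha_i$ and $\beta_i$ are both within $\eta$ of $0$, or both within $\eta$ of $1$. Since $\phi(t)\ge t^2|t-1|/(1+t^2)$, each irregular block adds at least an absolute constant to $\Sigma$. So at most $C\Sigma$ drops end in a block that is irregular or adjacent to an irregular block.

Every other drop goes from some $\beta_{i-1}$ within $\eta$ of $1$ to a block with $|\alpha_i|,|\beta_i|\le\eta$. It also has $|\alpha_{i+1}|\le2$ if $i<K$. Since $U'\le0$ on $(-\infty,1]$,
$$(\partial_{\alpha_i}+\partial_{\beta_i})F\le-\theta/2.$$
Distinct drops of this kind end in distinct blocks. Thus
$$\mathcal D\le C\Sigma+8\theta^{-2}\|\nabla F\|^2.$$
Substituting into (11) gives $\Sigma\le C\|\nabla F\|^2+C\theta^2\Sigma$. Fixing $\theta$ small enough proves (9). Since $\|\nabla\Psi\|\le\|\nabla F\|+\sqrt{2\Sigma}$, we also have $\|\nabla\Psi\|\le C\|\nabla F\|$.

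**Step 3: Returning to blocks.** Put $A_i=\partial_{\alpha_i}\Psi$, $B_i=\partial_{\beta_i}\Psi$ and $G_i=\nabla_{y_i}f$. Then
$$G_i=D^\top(WDy_i+A_ih)+(A_i+B_i)a'.$$
Summing the coordinates gives $|A_i+B_i|\le\sqrt3\|G_i\|$. The entries of any $u\in\mathbb R^{3\nu-1}$ are partial sums of $D^\top u$, so $\|u\|\le3\nu\|D^\top u\|$. Hence
$$\|WDy_i+A_ih\|\le9\nu\|G_i\|.\tag{12}$$

The inner product of $WDy_i+A_ih$ with $h/W$ is $\alpha_i-\beta_i+A_i=\partial_{\alpha_i}F$. Since $\|h/W\|\le1/\nu$, we get $|\partial_{\alpha_i}F|\le9\|G_i\|$. Also $\partial_{\beta_i}F=A_i+B_i-\partial_{\alpha_i}F$. Therefore $\|\nabla F\|\le C\|\nabla f\|$. Step 2 and (12) now give
$$\Sigma+\mathcal D+\|\nabla\Psi\|^2+W\sum_i\|Dy_i\|^2\le C\|\nabla f\|^2.\tag{13}$$

Part 2 follows from (13), the bound $W\le3\nu^2$, and
$$\|\nabla f_j\|\le\|\nabla\Psi\|+4W\Big(\sum_i\|Dy_i\|^2\Big)^{1/2}.$$

All terms of $f$ are nonnegative, and they vanish when every coordinate equals $\nu^{-1/2}$. So $\min f=0$. Since $U(0)\in[1/24,1/12]$, we have $f(0)\le K/6+\theta\le K$.

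If $\beta_i=0$ for at least $K/2$ indices, then $f\ge K/48$ and $\mathcal D\ge1$. With (13), this proves part 4.

It remains to prove the PL inequality. Each term $U$ or $\psi$ is at most $C$ times the sum of $\phi^2$ over its arguments, plus $C$ if some argument is low. To see this, consider three cases.

- If its largest argument in absolute value is $t$ with $|t|\ge2$, the term is at most $C|t|\phi(t)\le C\phi(t)^2$.
- If all its arguments lie in $(1/2,2)$, it is at most $C$ times the sum of their squared distances to $1$.
- Otherwise it is bounded and some argument is low.

A low entry forces $\mathcal D\ge1$. Hence $\Psi\le C(\Sigma+K\mathcal D)$, and (13) gives $f\le CK\|\nabla f\|^2$. ∎
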